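# The four rates of accuracy of Cressie–Read empirical likelihood posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can a posterior built from a Cressie–Read empirical likelihood come to the true parametric posterior, when both the index $\gamma$ and the estimating equations may be chosen? We consider a smooth, correctly specified model with bounded parameter space, and any fixed finite system of smooth, unbiased, identifying equations with all moments finite. At the least favourable parameter values, the total variation distance between the two posteriors has exact order $1$, $n^{-1/2}$ or $n^{-1}$, or else it is exactly zero. Accuracy $o_p(n^{-1/2})$ at every parameter value forces the densities to span a finite-dimensional space, and Owen's likelihood is then proportional to the parametric one. For location models we study translation-equivariant systems containing the score. The constant in front of $n^{-1/2}$ is bounded below over all such systems if the error density satisfies a Poincaré inequality. It can be made arbitrarily small if the density is symmetric and its score decays polynomially. For normal errors the mean equation alone is the unique best such system, and the best constant with $m$ equations is asymptotic to $\sqrt{2m}/\pi^{3/2}$.

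**1. Introduction.** Empirical likelihoods allow Bayesian calculations to be carried out with estimating equations in place of a sampling density. Owen (1988) introduces the basic construction, Qin and Lawless (1994) allow more equations than parameters, and Baggerly (1998) studies the weights obtained from the divergences of Cressie and Read (1984). Lazar (2003) and Schennach (2005) propose the Bayesian versions for $\gamma=0$ and $\gamma=-1$. Chang and Mukerjee (2008) examine frequentist coverage, and Zhong and Ghosh (2016) expand the posterior. Chib, Shin and Simoni (2018) and Sueishi (2024) prove Bernstein–von Mises theorems.

Closest to our work are three comparisons with a parametric model. DiCiccio, Hall and Romano (1989) compare the two likelihoods for smooth functions of means; in exponential families the leading terms agree and the next ones in general do not. Turbatu (2017) defines the accuracy of a Cressie–Read posterior by reference to the true posterior. That paper takes as many equations as parameters, argues that the score equation removes the bias of order $n^{-1/2}$ in the coverage of posterior quantiles, and ranks several values of $\gamma$. Mengersen, Pudlo and Robert (2013) observe numerically that, for a normal mean, adding a third moment equation may degrade the approximation.

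In this paper we ask for the best accuracy attainable with *any* finite system of equations and *any* index. The observations $x_1,\dots,x_n$ are i.i.d. from $F_{\theta_0}$, where $F_\theta$ has density $f(x,\theta)$ with respect to $\mu$ and $\theta\in\Theta\subset\mathbb R^d$. The likelihood is $L(\theta)$, the score is $s=(s_1,\dots,s_d)^T$, and the information is $I$. The estimating function $\psi(x,\theta)$ takes values in $\mathbb R^m$, $m\ge d$, and depends neither on $n$ nor on the sample. Conditions C.1–C.4 of Appendix A are assumed throughout. They exclude non-smooth functions such as those of the median and of Huber.

Section 2 gives two situations in which the empirical posterior is exact, and Section 3 contains the first order analysis. In Section 4 we show that these are the only exact situations and that just three other rates occur. Section 5 determines how far additional equivariant equations can help in location models, and Section 6 gives examples. To our knowledge, the classification and the bounds over all systems of equations are new.

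**2. The Cressie–Read posteriors and the span of the estimating functions.** Put $\varphi_\gamma(v)=(v^{-\gamma}-1)/\{\gamma(\gamma+1)\}$, with $\varphi_0(v)=-\log v$ and $\varphi_{-1}(v)=v\log v$. Each $\varphi_\gamma$ is strictly convex.

*Definition 1.* The weights $w_i^\gamma(\theta)$ minimize $\sum_i\varphi_\gamma(nw_i)$ subject to
$$w_i\ge0,\qquad \sum_i w_i=1,\qquad \sum_i w_i\psi(x_i,\theta)=0 .$$
The likelihood ratio is $R_\gamma(\theta)=\prod_i nw_i^\gamma(\theta)$, set to zero if no feasible weights have finite divergence. For a prior $\pi$, let $\tilde\pi_\gamma\propto\pi R_\gamma$ and $\pi^*\propto\pi L$. The accuracy is measured by
$$\Delta_n=\tfrac12\int|\tilde\pi_\gamma-\pi^*|,$$
with $\Delta_n=1$ if $\tilde\pi_\gamma$ is undefined.

Write $g=(1,\psi^T)^T$. Let $S_\theta\subset L^2(F_\theta)$ be the span of the components of $g(\cdot,\theta)$, let $P$ be the orthogonal projection on it, and let $Q=1-P$. We also need
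$$W_\theta=f(\cdot,\theta)S_\theta,\qquad D_rh=\partial_rh+s_rh=\frac{\partial_r(fh)}{f},$$
where $\partial_r=\partial/\partial\theta_r$.

*Definition 2.* The system $\psi$ is *efficient* if $s_r\in S_\theta$ for all $r$ and $\theta$. It is *flat* if $W_\theta=W$ does not depend on $\theta$. It is *multinomial* if it is flat and $s_rS_\theta\subset S_\theta$ for all $r$ and $\theta$.

LEMMA 1. The space $W_\theta$ is constant on a convex open set if and only if $QD_rg=0$ there for every $r$. In particular, a flat system is efficient.

*Proof.* If $QD_rg=0$, then $\partial_r(fg)=M_r(\theta)fg$ with continuous matrices $M_r$ free of $x$. Solving this linear equation along a segment shows that the vectors $fg$ at its two ends differ by an invertible matrix free of $x$. Conversely, if $W_\theta=W$, the difference quotients of $fg$ have components in the finite-dimensional space $W$ and converge in $L^1(\mu)$. Hence the components of $fD_rg$ lie in $W$. Finally, $D_r1=s_r$. ∎

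Identities that hold almost everywhere for each $\theta$ hold here for all $\theta$ outside one null set, by continuity in $\theta$.

THEOREM 1. Almost surely, for every $n$:

(a) if the system is flat, then $R_0(\theta)/L(\theta)$ does not depend on $\theta$;

(b) if the system is multinomial, the same holds for $R_\gamma(\theta)/L(\theta)$ for every $\gamma$.

*Proof.* The linear constraints say that $\sum_iw_ih(x_i)=E_\theta h$ for all $h\in S_\theta$. For a flat system this reads
$$\sum_i \frac{w_i}{f(x_i,\theta)}\,b(x_i)=\int b\,d\mu\qquad\text{for all } b\in W. \tag{1}$$
Under the substitution $w_i=f(x_i,\theta)\nu_i$ the constraints on $\nu$ are free of $\theta$, and $\prod w_i=L(\theta)\prod\nu_i$. This proves (a).

For (b), the functions $a$ with $aW\subset W$ form an algebra containing the constants and all the scores. It is finite-dimensional because $W$ contains a positive function. Each of its elements therefore satisfies a polynomial equation, so the algebra is spanned by the indicators of a finite partition $C_1,\dots,C_J$.

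The scores are constant on the cells. Thus $f(x,\theta)=p_j(\theta)f_j(x)$ on $C_j$, where $f_j$ is a fixed density, and $W=\bigoplus_j 1_{C_j}W$. Put $w_i=p_j(\theta)\nu_i$ for $x_i\in C_j$. Then (1) splits into constraints on the separate cells, all free of $\theta$, which include $\sum_{x_i\in C_j}\nu_i=1$. On each cell, $\sum\varphi_\gamma(np_j\nu_i)$ is an increasing affine function of $\sum\varphi_\gamma(\nu_i)$. So the optimal $\nu$ is free of $\theta$, and $R_\gamma$ is a constant times $\prod_jp_j(\theta)^{n_j}$, where $n_j$ is the cell count. ∎

Part (a) is related to the dual likelihood of Mykland (1995), and constraints of the form (1) appear in the Monte Carlo method of Tan (2004). The fixing of cell masses in (b) is also the reason why the likelihood for the median does not depend on $\gamma$, as noted by Turbatu (2017).

**3. First order analysis of the likelihoods and of the posteriors.** Fix $\theta_0\in\Theta$ and write $\theta=\theta_0+t/\sqrt n$. Unless an argument is displayed, functions, norms and projections are taken at $\theta_0$. Let $\mathbb P_n$ denote the sample mean, let $\mathbb G_n=\sqrt n(\mathbb P_n-E)$, and put
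$$\Omega=E\psi\psi^T,\quad V=E\psi s^T,\quad K=V^T\Omega^{-1}V,\quad \hat t=I^{-1}\mathbb G_ns,$$
$$h_t=(\mathbb G_n\psi-Vt)^T\Omega^{-1}\psi\in S .$$

LEMMA 2. Uniformly in $|t|\le\log^2n$,
$$\log R_\gamma=-\tfrac12\|h_t\|^2+o_p(1),\qquad \log\frac{R_\gamma}{R_0}=-\frac{\gamma^2}{8n}\|Q(h_t^2)\|^2+o_p(n^{-1}). \tag{2}$$

*Proof.* See Appendix B.

Expansions of this kind are given by Jing and Wood (1996), Camponovo and Otsu (2014) and Turbatu (2017). For a standardized scalar $\psi$ we have $\|Q\psi^2\|^2=E\psi^4-(E\psi^3)^2-1$. The last term is absent from Lemma 6 of Turbatu (2017), but it is needed for the difference to vanish when $\psi$ takes two values.

Let $\tau\sim N(0,I^{-1})$, with density $\phi_I$. For a polynomial $q$ set
$$\mathcal N(q)=\tfrac12E_\tau|q(\tau)-E_\tau q(\tau)|,$$
which is zero only when $q$ is constant.

LEMMA 3. Regard both posteriors as densities of $t$.

(a) In total variation, $\pi^*$ is within $o_p(1)$ of $N(\hat t,I^{-1})$, and $\tilde\pi_\gamma$ is within $o_p(1)$ of $N(K^{-1}\mathbb G_nPs,K^{-1})$.

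(b) Let $\epsilon_n$ be $n^{-1/2}$ or $n^{-1}$. Suppose that, uniformly in $|t|\le\log^2n$,
$$\log(R_\gamma/L)=c_n+\epsilon_n\{q_n(t-\hat t)+o_p(1)\},$$
where $c_n$ is free of $t$ and $q_n$ is a polynomial of degree at most four with $O_p(1)$ coefficients. Then
$$\int\left|\epsilon_n^{-1}(\tilde\pi_\gamma-\pi^*)(\hat t+\tau)-\{q_n(\tau)-E_\tau q_n\}\phi_I(\tau)\right|d\tau=o_p(1). \tag{3}$$
In particular, $\Delta_n/\epsilon_n=\mathcal N(q_n)+o_p(1)$.

*Proof.* See Appendix C. Part (a) is the familiar Bernstein–von Mises statement.

**4. Higher order analysis and the four rates.** The analysis rests on an exact identity. When zero is interior to the convex hull of the $\psi(x_i,\theta)$, Owen's weights are $w_i=n^{-1}\{1+\lambda^T\psi(x_i,\theta)\}^{-1}$, and $\lambda(\theta)$ is differentiable by the implicit function theorem.

LEMMA 4. At such a $\theta$, with all quantities evaluated at $\theta$,
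$$\partial_r\log\frac{R_0}{L}=-n\sum_iw_i\left(Qs_r+\lambda^TQD_r\psi\right)(x_i). \tag{4}$$

*Proof.* Since $\sum w_i\psi_i=0$, we have $\partial_r\log R_0=-n\sum_iw_i\lambda^T\partial_r\psi_i$. Also $\partial_r\log L=n\sum_iw_i(1+\lambda^T\psi_i)s_r(x_i)$. Subtraction gives (4) without the projections $Q$. Both $s_r$ and $D_r\psi$ have mean zero under $F_\theta$. Their projections on $S_\theta$ are therefore linear combinations of $\psi$, which have weighted sum zero. ∎

Suppose that $Qs=0$ near $\theta_0$. Define $A_r:S\to S^\perp$ by $A_r(c+a^T\psi)=a^TQD_r\psi$. Writing $s_k$ as a combination of $\psi$ with smooth coefficients shows that $A_rs_k=Q(\partial_r\partial_kf/f)$, which is symmetric in $r$ and $k$. Put
$$\kappa^2=\sum_{r,k}(I^{-1})_{rk}\operatorname{tr}(A_r^*A_k).$$
For $m=d=1$, $\kappa$ is the mixture curvature of the model (Amari, 1985).

Decompose $S=S_1\oplus S_2$ orthogonally, with $S_1=\operatorname{span}(1,s)$, and let $(e_j)$ be an orthonormal basis of $S_2$. Let $\mathbb G$ be the Gaussian limit of $\mathbb G_n$, and define
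$$\zeta=\sum_j(\mathbb Ge_j)\,e_j,\qquad q(\tau)=\frac12\sum_{r,k}\tau_r\tau_k\,\mathbb GA_rs_k-\sum_{r,j}\tau_r\,(\mathbb Ge_j)(\mathbb GA_re_j).$$
Write $\zeta_n$ and $q_n$ for the same expressions with $\mathbb G_n$. Then $h_t=\zeta_n-(t-\hat t)^Ts$.

LEMMA 5. If $Qs=0$ near $\theta_0$, then for every $\gamma$, uniformly in $|t|\le\log^2n$,
$$\log(R_\gamma/L)=c_n+n^{-1/2}\{q_n(t-\hat t)+o_p(1)\}.$$

*Proof.* See Appendix B.

THEOREM 2. Under C.1–C.4, exactly one of the following cases holds. Limits are in distribution under $F_{\theta_0}$.

(i) *The system is not efficient.* On the nonempty open set of $\theta_0$ where $Qs\ne0$, $\Delta_n$ converges to an almost surely positive variable.

(ii) *The system is efficient but not flat.* For every $\theta_0$,
$$\sqrt n\,\Delta_n\to Y=\mathcal N(q),$$
whose law depends neither on $\gamma$ nor on the prior. On the nonempty open set where $\kappa>0$, we have $Y>0$ almost surely.

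(iii) *The system is flat but not multinomial, and $\gamma\neq0$.* For every $\theta_0$,
$$n\,\Delta_n\to\frac{\gamma^2}{8}\,\mathcal N\!\left(\tau\mapsto\|Q\{(\zeta-\tau^Ts)^2\}\|^2\right).$$
The limit is almost surely positive on the nonempty open set where $s_rS\not\subset S$ for some $r$.

(iv) *The system is flat and $\gamma=0$, or it is multinomial.* Then $\Delta_n=0$ almost surely on the event that $\tilde\pi_\gamma$ is defined. This event has probability tending to one.

*Proof.* The sets mentioned are open because $\|Qs_r\|$, $\kappa$ and $\|Q(s_rg)\|$ are continuous in $\theta$.

In case (i), $I-K=E[(Qs)(Qs)^T]\ne0$. The normal laws of Lemma 3(a) thus have different covariance matrices, and the distance between them has a positive limit.

In case (ii), convergence follows from Lemmas 3(b) and 5, and $\{\kappa>0\}$ is nonempty by Lemma 1. If $\kappa>0$, then some $A_rs_k$ or some $A_re_j$ is nonzero. These functions are orthogonal to $S$, so their images under $\mathbb G$ are independent of the $\mathbb Ge_j$. Hence $q$ is almost surely nonconstant.

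In case (iii), convergence follows from Theorem 1(a), (2) and Lemma 3(b). The map $\tau\mapsto Q\{(\zeta-\tau^Ts)^2\}$ is a vector-valued polynomial, so its norm is constant only if the map itself is constant. That requires $Q(s_rs_k)=0$ and $Q(s_r\zeta)=0$ for all $r,k$. Now $Qs_r=0$ and $\zeta$ is a standard Gaussian vector of $S_2$. These equalities therefore have probability zero unless $s_rS\subset S$ for all $r$.

Case (iv) follows from Theorem 1 and Lemma 2. ∎

THEOREM 3. Assume C.1–C.4. If $\Delta_n=o_p(n^{-1/2})$ for some $\gamma$ and every $\theta_0$, then the densities of the model span a space of dimension at most $m+1$, and Owen's posterior from the same equations is exact. If no open part of the model spans a finite-dimensional space, the set of $\theta_0$ at which $\Delta_n=o_p(n^{-1/2})$ is nowhere dense.

*Proof.* The first hypothesis excludes cases (i) and (ii), so the system is flat and every density lies in $W$. For the second claim, take any ball in $\Theta$. Either $Qs\ne0$ on an open subset of it, or $Qs=0$ throughout and, by Lemma 1, $\kappa>0$ on an open subset. The arguments for (i) and (ii) are local and apply on that subset. ∎

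REMARK 1. Conversely, suppose the densities span a finite-dimensional space $W$. Let $b_1,\dots,b_m$ be a basis of its elements of integral zero. Then $\psi_j=b_j/f(\cdot,\theta)$ is flat, and Theorem 1(a) applies.

REMARK 2. The second part of Theorem 3 covers every natural exponential family with infinite support. Indeed, a finite-dimensional span would contain $f$ times every polynomial. No fixed finite system improves on $n^{-1/2}$ in the normal, Poisson or gamma families, outside a nowhere dense set of parameters.

For a scalar parameter we can be more explicit. Let $z$ be standard normal, with density $\phi$ and quantiles $z_\alpha$. Put
$$U_1=\frac{\mathbb GAs}{I},\quad U_2=\frac{1}{\sqrt I}\sum_j(\mathbb Ge_j)(\mathbb GAe_j),\quad \kappa_1=\frac{\|As\|}{I},\quad \kappa_2^2=\frac1I\sum_j\|Ae_j\|^2 .$$
Then $U_1$ and $U_2$ are centred and uncorrelated, with variances $\kappa_1^2$ and $\kappa_2^2$, and $\kappa^2=\kappa_1^2+\kappa_2^2$.

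LEMMA 6. Let $d=1$ and let the system be efficient. Then $Y=\frac12E_z|U_1(z^2-1)/2-U_2z|$ and
$$\max\left\{\frac{\sqrt2}{\pi^{3/2}}\kappa_2,\ 0.113\,\kappa_1+0.189\,\kappa_2\right\}\le EY\le\frac\kappa2 . \tag{5}$$
In particular, $EY\ge\kappa/9$. The $\alpha$ quantile $\tilde\theta^\alpha$ of $\tilde\pi_\gamma$ satisfies
$$\sqrt n\,\{\pi^*(\theta\le\tilde\theta^\alpha)-\alpha\}\to\phi(z_\alpha)\,(z_\alpha U_1/2-U_2). \tag{6}$$

*Proof.* See Appendix D.

REMARK 3. The limit in (6) has mean zero, in line with the absence of bias argued in Theorem 4 of Turbatu (2017). Its variance is $\phi(z_\alpha)^2(z_\alpha^2\kappa_1^2/4+\kappa_2^2)$. When this is positive, the error for the observed sample is still of order $n^{-1/2}$.

**5. Additional estimating equations for location.** Let $f(x,\theta)=f(x-\theta)$ be a Lebesgue density on the line, and consider equivariant systems $\psi(x-\theta)$. By Theorem 2(i) only efficient systems need be considered. We work in $L^2(f)$, where
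$$s=-f'/f,\qquad Dh=-h'+sh,\qquad I\kappa^2=\|QD|_S\|_{HS}^2 .$$
Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Neither $\kappa$ nor the law of $Y$ depends on $\theta_0$. Integration by parts gives
$$\langle h_1',h_2\rangle=\langle h_1,Dh_2\rangle . \tag{7}$$
There are no boundary terms when $h_1h_2f$ and its derivative are integrable, as is the case in every use below.

LEMMA 7. For any orthonormal basis $u_0,\dots,u_m$ of $S$,
$$I\kappa^2=\sum_jE[s'u_j^2]+\sum_j\|Qu_j'\|^2 .$$

*Proof.* By (7), $E[(sh^2)']=E[s^2h^2]$, and hence $\|Dh\|^2=\|h'\|^2+E[s'h^2]$. Also by (7), the compressions of $D$ and $d/dx$ to $S$ are adjoint, so $\sum\|PDu_j\|^2=\sum\|Pu_j'\|^2$. Subtract this from $\sum\|Du_j\|^2$. ∎

THEOREM 4. Every efficient equivariant system satisfying C.1–C.3 has $\kappa>0$, so case (ii) of Theorem 2 holds at every $\theta_0$. Moreover:

(a) If $\operatorname{Var}_fG\le C_PE_f[G'^2]$ for all continuously differentiable $G$, then $\kappa^2\ge1/(IC_P)$.

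(b) If $f$ is log-concave, then $\kappa^2\ge1+Es^4/(3I^2)\ge4/3$.

(c) If $s'\ge c>0$, then $\kappa^2\ge c(m+1)/I$.

*Proof.* Since $E[Dh]=0$, the operator $PD$ maps $S$ into a subspace of dimension $m$. There is thus a unit vector $h\in S$ with $PDh=0$, and $I\kappa^2\ge\|Dh\|^2$. If $Dh=0$, then $hf$ is constant and integrable, so $h=0$. This proves $\kappa>0$.

For (a), let $G$ be the centred primitive of $h$. Then
$$1=\langle G',h\rangle=\langle G,Dh\rangle\le\sqrt{C_P}\,\|Dh\|.$$
For (b), all terms in Lemma 7 are nonnegative. Keep those of $u_0=1$ and $u_1=s/\sqrt I$, and use $Es'=I$ and $E[s's^2]=Es^4/3$. Part (c) is immediate from Lemma 7. ∎

The dimension count above is the one Halmos (1968) uses for the unilateral shift. The trace calculation in Lemma 7 is in the manner of Berger and Shaw (1973).

THEOREM 5. Let $f$ be standard normal, and consider efficient equivariant systems satisfying C.1–C.3. The mean equation alone has
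$$EY=\frac{\sqrt2}{\pi\sqrt e}=0.273\ldots,$$
while every system of $m\ge2$ equations has $EY\ge0.327$. For $m\geq 2$, the infimum over systems of $m$ equations satisfies
$$\frac{\sqrt{2(m-1)}}{\pi^{3/2}}\le\inf EY\le\frac{\sqrt{2(m+1)}}{\pi^{3/2}} .$$
The right side is the value of $EY$ for the first $m$ moment equations.

*Proof.* Here $I=1$, $s(x)=x$ and $\kappa_1^2=\|Q(x^2-1)\|^2\le2$. For $m=1$, efficiency forces $\psi\propto x$. Then $U_2=0$ and $U_1\sim N(0,2)$. Since $E|z^2-1|=4\phi(1)$, we get $Y=\phi(1)|U_1|$, which has the stated mean.

For $m\ge2$, Theorem 4(c) gives $\kappa_2^2\ge m+1-\kappa_1^2\ge m-1$, and (5) gives the lower bound on the infimum. It also gives $EY\ge0.113\sqrt y+0.189\sqrt{3-y}$ with $y=\kappa_1^2\in[0,2]$. This concave function exceeds $0.327$ at both endpoints.

For the moment equations, $S$ is spanned by the Hermite polynomials $H_0,\dots,H_m$, with $DH_j=H_{j+1}$ and $\|H_j\|^2=j!$. Hence $U_1=0$, and $U_2$ is $\sqrt{m+1}$ times a product of two independent standard normal variables. Finally, $Y=\phi(0)|U_2|$. ∎

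Thus, for normal errors, every additional equivariant equation leaves the posterior less accurate than the mean alone, as measured by $EY$. This puts a theorem behind the observation of Mengersen, Pudlo and Robert (2013). Heavy tails behave in the opposite way.

THEOREM 6. Let $f$ be symmetric, let the score equation alone satisfy C.1–C.3, and suppose that $|s(x)|\le C(1+|x|)^{-\beta}$ for some $\beta>0$. For every $\epsilon>0$ there is a finite efficient equivariant system satisfying C.1–C.3 with $\kappa<\epsilon$, and hence with $EY<\epsilon/2$.

*Proof.* See Appendix E.

REMARK 4. The number of equations in Theorem 6 depends on $\epsilon$ and is held fixed as $n\to\infty$. Theorems 4(a) and 6 do not cover every density. For instance, we do not settle asymmetric heavy tails, or scores tending to zero more slowly than every power.

**6. Examples.** All numbers below come from the formulas above.

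EXAMPLE 1. For the normal mean with the first $m$ moment equations, Theorem 5 gives the following values for every $\gamma$.

| $m$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $EY$ | 0.273 | 0.440 | 0.508 | 0.568 | 0.842 |

EXAMPLE 2. Take $f(x,\theta)=(1+\theta x)/2$ on $[-1,1]$, with $|\theta|<1/2$, and the score equation. The system is flat, so Owen's posterior is exact. At $\theta_0=0$ we have $\|Qs^2\|^2/I^2=4/5$, and Theorem 2(iii) gives
$$n\Delta_n\to\frac{\gamma^2}{20}E|z^4-3|\approx0.209\,\gamma^2 .$$
The indices are ranked by $|\gamma|$.

EXAMPLE 3. On the circle take $f\propto1+\rho\cos(x-\theta)$, with known $0<\rho<1$ and $\Theta$ shorter than $\pi$. The densities span three dimensions, so the score equation alone falls in case (ii). Adding the single function $\cos(x-\theta)/\{1+\rho\cos(x-\theta)\}$ makes the system flat and Owen's posterior exact.

EXAMPLE 4. Take $f\propto\exp\{-(1+x^2)^{b/2}\}$ with $b>0$. Condition C.3 holds for the score, because
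$$E_0s(X-\theta)=\int_0^\infty s(y)\{f(y+\theta)-f(y-\theta)\}\,dy<0\quad\text{for }\theta>0 .$$
By Theorems 4(b) and 6, the infimum of $\kappa^2$ over efficient equivariant systems is at least $4/3$ for $b\ge1$ and is zero for $b<1$. It jumps exactly where the score becomes redescending. Theorem 6 also applies to every Student distribution.

**7. Appendix.**

**A. Regularity conditions**

C.1. The set $\Theta$ is bounded, open and convex, and $f>0$. For each $x$, the functions $\log f(x,\cdot)$ and $\psi(x,\cdot)$ are three times continuously differentiable near $\bar\Theta$. On $\bar\Theta$, the function $\psi$ and the derivatives of orders one to three of $\psi$ and $\log f$ are bounded by some $B(x)\ge1$ with $\int B^k\sup_\theta f\,d\mu<\infty$ for all $k$.

C.2. On $\bar\Theta$, $E_\theta\psi(X,\theta)=0$, $\Omega$ is positive definite, and $V$ has rank $d$. Consequently $I\ge K>0$.

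C.3. $E_{\theta_0}\psi(X,\theta)\ne0$ for distinct $\theta_0,\theta\in\bar\Theta$.

C.4. The prior density is continuous and positive on $\bar\Theta$.

**B. Proofs of LEMMAS 2 and 5.** Put $\eta=n^{-1/2}\log^2n$. All bounds are uniform in $|t|\le\log^2n$. For a quantity indexed by $i$, $O_p(\eta^j)$ means at most $O_p(\eta^j)B(x_i)^k$ for some fixed $k$. By C.1, $\mathbb P_nB^k=O_p(1)$ and $\eta\max_iB(x_i)^k=o_p(1)$.

Suppose $h(x,\theta)$ and its first two derivatives are bounded by a power of $B$. Taylor's formula gives $\mathbb P_nh(\cdot,\theta)=Eh+O_p(\eta)$. If also $E_\theta h(\cdot,\theta)\equiv0$, then $E\partial_rh=-E[hs_r]$, and
$$\sqrt n\,\mathbb P_nh(\cdot,\theta)=\mathbb G_nh-E[hs^T]t+O_p(\sqrt n\,\eta^2). \tag{8}$$

*The weights.* In this paragraph and the next, $g$ and $\psi$ are evaluated at $\theta$ inside sample quantities. Let $G(y)=\{1-(\gamma+1)y\}^{-1/(\gamma+1)}$, with $G(y)=e^y$ for $\gamma=-1$. Then $\varphi_\gamma'\circ G$ is affine, and
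$$G(y)=1+y+\tfrac{\gamma+2}{2}y^2+O(y^3).$$
Set $H_n=\mathbb P_ngg^T$, $b=-H_n^{-1}(0,\mathbb P_n\psi^T)^T=O_p(\eta)$ and $u=b^Tg$. The values $v_i=nw_i=G(a^Tg_i)$ satisfy the constraints if and only if
$$a=b-H_n^{-1}\mathbb P_n[\{G(a^Tg)-1-a^Tg\}g].$$
On $|a|\le2|b|$ the right side has derivative $O_p(\eta)$. With probability tending to one it is a contraction of this ball, with fixed point $a=b+O_p(\eta^2)$. The resulting weights are positive and satisfy the Lagrange conditions, so they are the unique minimizer. For $\gamma=0$, the identity $\mathbb P_n[v(1-a^Tg)]=1$ forces $a=(0,-\lambda^T)^T$. By (8),
$$\sqrt n\lambda=\Omega^{-1}(\mathbb G_n\psi-Vt)+O_p(\sqrt n\,\eta^2). \tag{9}$$
Expanding $\log R_0=-\sum\log(1+\lambda^T\psi_i)$ to second order gives the first part of (2) for $\gamma=0$.

*Dependence on $\gamma$.* Let $Q_n$ be the projection orthogonal to the components of $g$ in $L^2(\mathbb P_n)$. The constraints and the definition of $b$ show that $v-1-u$ is orthogonal to $g$. Hence
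$$v^\gamma=1+u+\tfrac{\gamma+2}{2}Q_n(u^2)+O_p(\eta^3),$$
where the superscript denotes the index. It follows that
$$\omega=(v^\gamma-v^0)/v^0=\tfrac\gamma2Q_n(u^2)+O_p(\eta^3).$$
Moreover $\mathbb P_n\omega=0$ exactly, because $1/v^0$ is a combination of $g$ and $v^\gamma-v^0$ is orthogonal to $g$. Therefore
$$\log\frac{R_\gamma}{R_0}=n\mathbb P_n\log(1+\omega)=-\frac{n\gamma^2}{8}\mathbb P_n[(Q_nu^2)^2]+O_p(n\eta^5).$$
The last mean is a quartic form in $b$ whose coefficients are within $O_p(\eta)$ of their population values. Also $\sqrt n\,b^Tg(\cdot,\theta_0)=-h_t$, up to coefficients of size $O_p(\sqrt n\eta^2)$. Since $n\eta^5=o(n^{-1})$, Lemma 2 follows.

*Proof of Lemma 5.* By (2) it suffices to take $\gamma=0$. The weights are positive and $H_n$ is nonsingular, so Lemma 4 applies. The vector $a_r=QD_r\psi$ has mean zero under each $F_\theta$ and is orthogonal to $g$ and $s$. Using $v=1+u+O_p(\eta^2)$ and (8),
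$$\sqrt n\sum_iw_ia_r(x_i,\theta)=\mathbb G_na_r+O_p(\sqrt n\,\eta^2).$$
Insert this and (9) in (4), and recall that $h_t=\zeta_n-(t-\hat t)^Ts$. We obtain
$$\sqrt n\,\frac{\partial}{\partial t_r}\log\frac{R_0}{L}=-\mathbb G_nA_r\{\zeta_n-(t-\hat t)^Ts\}+O_p(n^{-1/2}\log^6n).$$
By the symmetry of $A_rs_k$, the main term is the derivative of $q_n(t-\hat t)$. Integration along the segment from $0$ to $t$ completes the proof. ∎

**C. Proof of LEMMA 3.** We first bound the tails. The components of $\psi(\cdot,\theta)$ and $s(\cdot,\theta)$ are Lipschitz in $\theta$ with square-integrable constant. Such classes are Donsker (van der Vaart, 1998, Example 19.7), so $\sup_\theta|\mathbb G_n\psi(\cdot,\theta)|$ and $\sup_\theta|\mathbb G_ns(\cdot,\theta)|$ are $O_p(1)$.

By C.2, C.3 and compactness, $|E\psi(X,\theta)|\ge c|\theta-\theta_0|$. Likewise, the Kullback–Leibler divergence from $F_{\theta_0}$ to $F_\theta$ is at least $c|\theta-\theta_0|^2$. Hence, on all of $\Theta$,
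$$\sqrt n\,|\mathbb P_n\psi(\cdot,\theta)|\ge c|t|-O_p(1),\qquad \log\frac{L(\theta)}{L(\theta_0)}\le-c|t|^2+O_p(1)|t| .$$

Choose $\lambda$ of length $n^{-1/2}$ in the direction of $\mathbb P_n\psi(\cdot,\theta)$. With probability tending to one, $|\lambda^T\psi_i|\le1/2$ for all $i$ and $\theta$. For any feasible weights, the arithmetic–geometric mean inequality gives $\prod_inw_i(1+\lambda^T\psi_i)\le1$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log R_\gamma(\theta)\le-\sqrt n\,|\mathbb P_n\psi(\cdot,\theta)|+\mathbb P_nB^2\le-c|t|+O_p(1).$$

Both unnormalized posterior densities are thus at most $O_p(1)e^{-c|t|}$. On compact sets we have (2) and
$$\log\{L(\theta)/L(\theta_0)\}=t^T\mathbb G_ns-\tfrac12t^TIt+o_p(1).$$
Together with C.4, these facts prove (a). They also give
$$\int(1+|t|^4)\,|\pi^*(t)-\phi_I(t-\hat t)|\,dt=o_p(1), \tag{10}$$
and show that both posteriors put mass $o_p(n^{-1})$ outside $|t|\le\log^2n$.

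For (b), condition both posteriors on this ball. There $\epsilon_n\sup q_n^2=o_p(1)$. The ratio of the two conditional densities is therefore, uniformly,
$$1+\epsilon_n\{q_n(t-\hat t)-\bar q_n+o_p(1)\},$$
where $\bar q_n$ is the mean of $q_n(t-\hat t)$ under the conditioned $\pi^*$. Now (3) follows from (10). ∎

**D. Proof of LEMMA 6.** The formula for $Y$ follows on setting $z=\sqrt I\,\tau$. We use
$$\int_a^b\{U_1(z^2-1)/2-U_2z\}\phi(z)\,dz=\big[\phi(z)(U_2-zU_1/2)\big]_a^b. \tag{11}$$
By Lemma 3(a), the standardized quantile of $\tilde\pi_\gamma$ tends to $z_\alpha$ in probability. Integrating (3) up to this quantile gives (6).

The integrand in (11) has total integral zero, so $Y$ is at least the absolute value of (11) for any interval. The interval $[0,\infty)$ gives $Y\ge\phi(0)|U_2|$. The better of $[-1/2,2]$ and $[-2,1/2]$ gives
$$Y\ge\{\phi(2)+\phi(\tfrac12)/4\}|U_1|+\{\phi(\tfrac12)-\phi(2)\}|U_2|\ge0.142|U_1|+0.298|U_2| .$$
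We have $E|U_1|=\sqrt{2/\pi}\,\kappa_1$. A singular value decomposition of $A$ on $S_2$ gives $U_2=\sum\sigma_jZ_jZ_j'$, with independent standard normal variables and $\sum\sigma_j^2=\kappa_2^2$. By Jensen's inequality,
$$E|U_2|=\sqrt{2/\pi}\;E\Big(\sum\sigma_j^2Z_j^2\Big)^{1/2}\ge(2/\pi)\kappa_2 .$$
This proves the lower bounds in (5). The upper bound follows from $Y\le\frac12(U_1^2/2+U_2^2)^{1/2}$. ∎

**E. Proof of THEOREM 6.** We may take $\beta<1$. Integrating the bound on $s$ gives
$$|\log f(x)-\log f(y)|\le C|x-y|^{1-\beta},\qquad x,y\ge0. \tag{12}$$
We use a real function $k$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and which satisfies $|k(y)|\le C\exp(-c|y|^{1-\beta/2})$. The inverse transform of an even Gevrey cutoff of order $(1-\beta/2)^{-1}$ has these properties (Rodino, 1993, Chapter 1). Put $k_\Lambda(y)=\Lambda k(\Lambda y)$ for $\Lambda\ge1$.

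*Step 1: a nearly invariant space.* Take $\ell$ large and $\delta=\ell^\beta\le\ell/2$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-\ell-\delta,\ell+\delta]$, and with $|\chi'|\le2/\delta$. Let $\mathcal T$ be the space of real trigonometric polynomials of period $2\ell$ with frequencies at most $2\Lambda$. Put
$$S'=\{p\chi/f:\ p\in\mathcal T\},$$
with projection $P'$ and $Q'=1-P'$. Since $D(p\chi/f)=-(p'\chi+p\chi')/f$ and $p'\in\mathcal T$,
$$\|Q'D(p\chi/f)\|^2\le\frac4{\delta^2}\int_{\ell\le|x|\le\ell+\delta}\frac{p^2}{f}. \tag{13}$$

Let $\varpi(x)=1/f(\operatorname{dist}(x,2\ell\mathbb Z))$. This weight is periodic and, by symmetry, equals $1/f$ on $[-\ell,\ell]$. By (12), $\varpi(x)\le\varpi(x-y)e^{C|y|^{1-\beta}}$. Write $p=k_{2\Lambda}*p$ and apply the Cauchy–Schwarz inequality on each unit interval. The decay of $k$ dominates $e^{C|y|^{1-\beta}}$, so
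$$p(x)^2\varpi(x)\le C_\Lambda\int_{-\ell}^{\ell}p^2\varpi\le C_\Lambda\|p\chi/f\|^2,$$
with $C_\Lambda$ independent of $\ell$. On $\ell\le|x|\le\ell+\delta$,
$$|\log\{f(x)\varpi(x)\}|\le 2\delta\sup_{|y|\ge\ell/2}|s(y)|\le C .$$
Now let $(p_j\chi/f)$ be an orthonormal basis of $S'$. The sum $\sum_jp_j(x)^2$ is the supremum of $p(x)^2$ over unit vectors, so $\sum_jp_j^2/f\le C_\Lambda'$ on this region. Summing (13) gives
$$\|Q'D|_{S'}\|_{HS}^2\le8C_\Lambda'/\delta\to0\qquad(\ell\to\infty,\ \Lambda\text{ fixed}).$$

*Step 2: approximation.* Given $v\in L^2(f)$, approximate $vf$ in $L^2(1/f)$ by a smooth compactly supported $u_0$. As $\Lambda\to\infty$, the functions $u=k_\Lambda*u_0$ converge pointwise to $u_0$ and are bounded by $C\exp(-c|x|^{1-\beta/2})$ uniformly in $\Lambda$. By (12) they converge in $L^2(1/f)$.

For fixed $\Lambda$, the periodization $p=\sum_ju(\cdot+2j\ell)$ belongs to $\mathcal T$ by Poisson summation. It differs from $u$ by at most $C\exp(-c'\ell^{1-\beta/2})$ on $|x|\le3\ell/2$. Hence $p\chi\to u$ in $L^2(1/f)$ as $\ell\to\infty$.

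Choosing first $\Lambda$ and then $\ell$, we obtain for any small $\epsilon>0$ a space $S'$ with
$$\|Q'D|_{S'}\|_{HS}\le\epsilon,\qquad\|Q'Ds\|\le\epsilon,\qquad\|Q'v\|\le\epsilon\|v\|\ \text{ for }v\in S_1=\operatorname{span}(1,s).$$

*Step 3: inserting the score.* Let $S_2=S'\cap S_1^\perp$ and $S=S_1\oplus S_2$. Let $\psi$ consist of $s$ and a basis of $S_2$. The added functions have mean zero and compact support, and are three times continuously differentiable. The system is therefore efficient and satisfies C.1–C.3.

The orthogonal complement of $S_2$ in $S'$ is $J=P'S_1$, of dimension two. Let $P_J$ be the projection on it. For $v\in S_1$,
$$\|QP'v\|=\|QQ'v\|\le\epsilon\|v\|\le2\epsilon\|P'v\|.$$
Thus $QP'=QP_J$ has operator norm at most $2\epsilon$. For $h\in S_2$ and $v\in S_1$, (7) gives
$$|\langle Dh,P'v\rangle|=|\langle h,v'\rangle-\langle Q'Dh,v\rangle|\le C\|h\|\|v\|,$$
with $C$ depending only on $f$. So $P_JD|_{S_2}$ has rank at most two and bounded norm. From $QD=QQ'D+QP_JD$ we conclude that $\|QD|_{S_2}\|_{HS}=O(\epsilon)$.

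Finally, $QD1=0$ and $\|QDs\|\le\epsilon+2\epsilon\|Ds\|$. Hence $\kappa=O(\epsilon)$, and the bound on $EY$ follows from (5). ∎

**References**

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.

Baggerly, K. A. (1998). Empirical likelihood as a goodness-of-fit measure. *Biometrika*, 85.

Berger, C. A. and Shaw, B. I. (1973). Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. Amer. Math. Soc.*, 79.

Camponovo, L. and Otsu, T. (2014). On Bartlett correctability of empirical likelihood in generalized power divergence family. *Statist. Probab. Lett.*, 86.

Chang, I. H. and Mukerjee, R. (2008). Bayesian and frequentist confidence intervals arising from empirical-type likelihoods. *Biometrika*, 95.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.*, 113.

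Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. B*, 46.

DiCiccio, T. J., Hall, P. and Romano, J. P. (1989). Comparison of parametric and empirical likelihood functions. *Biometrika*, 76.

Halmos, P. R. (1968). Quasitriangular operators. *Acta Sci. Math. (Szeged)*, 29.

Jing, B.-Y. and Wood, A. T. A. (1996). Exponential empirical likelihood is not Bartlett correctable. *Ann. Statist.*, 24.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika*, 90.

Mengersen, K. L., Pudlo, P. and Robert, C. P. (2013). Bayesian computation via empirical likelihood. *Proc. Natl. Acad. Sci. USA*, 110.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.*, 23.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 75.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.*, 22.

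Rodino, L. (1993). *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika*, 92.

Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. *Econometric Theory*, 40.

Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. *J. Amer. Statist. Assoc.*, 99.

Turbatu, L. (2017). Accuracy and validity of posterior distributions using the Cressie-Read empirical likelihoods. arXiv:1708.00711.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhong, X. and Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. *Electron. J. Statist.*, 10.
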